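# Constant-Factor Convexification of Quadratically Perturbed Chance Constraints Under Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies individual chance constraints whose constraint function is convex in the decision and quadratic, possibly indefinite, in a random vector with a log-concave density. It is proved that, for an absolute constant $\kappa$, every convex combination of decisions with outage probability at most $p/\kappa$ has outage probability at most $p$. The constant does not depend on the dimensions, the density or $p$. The proof supplies a separating inequality that can be estimated from samples. For a convex objective on a compact convex domain, and under an interior point condition, this gives a randomized procedure with polynomial oracle complexity. Its output meets the outage target $p$, and its cost is at most the global optimum for the target $p/(2\kappa)$, up to a prescribed tolerance. In contrast, the conditional value-at-risk approximation can reject decisions with outage probability $4p^2$. No such constant exists for cubic perturbations or for Pareto uncertainty. The value of $\kappa$ given by the proof is very large and is not optimized.**

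***Index Terms*—Chance-constrained programming, log-concave distribution, global optimization, safe approximation, probabilistic transceiver design.**

## I. Introduction

Many design constraints depend quadratically on data that are known only in distribution. Three examples are the following.

1) The mean squared error (MSE) of a linear transceiver is a convex quadratic function of the channel error [1].
2) A signal-to-interference-plus-noise ratio requirement is an indefinite quadratic inequality in the channel error, and is linear in the transmit covariances [2].
3) The delta-gamma loss of a portfolio is quadratic in the risk factors and linear in the positions.

In each case one would like the cheapest decision $\mathbf w$ satisfying $\Pr\{g(\mathbf w,\mathbf x)>0\}\le p$. The feasible set of this chance-constrained programming (CCP) problem is generally nonconvex.

Exact convexity is known under special structure. This includes joint convexity in $(\mathbf w,\mathbf x)$ with log-concave uncertainty [3], certain separable constraints at small $p$ [4], linear constraints with symmetric log-concave coefficients [5], and two-sided Gaussian linear constraints [6]. Quadratic perturbations are usually handled by convex safe approximations [2], [7], [8]. The conditional value-at-risk (CVaR) constraint is the tightest approximation based on a convex majorant of the indicator function [9], and it can be refined iteratively [10], [11]. These methods certify feasibility, but they may discard decisions whose outage probability is far below $p$. The scenario approach [12] applies to any distribution, with an outage bound that grows with the number of decision variables.

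He and Wu [1] addressed this conservatism with the set squeezing procedure, which rebuilds the uncertainty set from the level sets of the current constraint function. Under their assumptions, its limit is a local optimum or a boundary point of the feasible set. A boundary point, however, can be arbitrarily poor (Section V). The question left open is whether quadratically perturbed CCP admits an efficient method with a *global* guarantee for a broad class of continuous distributions.

This paper answers that question, up to a constant factor in the outage probability, for all log-concave densities and all quadratically perturbed constraints that are convex in the decision. The densities covered include Gaussian densities, uniform densities on convex bodies, and their convolutions.

The closest earlier results are geometric. For *affine* perturbations, the violation set is a half-space, and Grünbaum's inequality [13], [14] applied to its centroid gives the factor $e$. For quadratic perturbations, the centerpoint theorem can be applied to the monomials of $\mathbf x$ [15], but the resulting factor grows with the dimension. To our knowledge, no constant factor was previously known for general log-concave uncertainty. We follow [1] in working with level sets of the current constraint function. The new step is to average over a *shell* between two level sets, which yields an inequality satisfied by every sufficiently reliable decision.

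Section II states the shell inequality and analyzes the feasible set. Section III develops the procedure, and Section IV applies it to transceiver design. Section V compares it with existing methods, and Section VI concludes. The shell inequality is proved in the appendices.

*Notation:* A *quadratic* is a real polynomial of degree at most two. Complex vectors are identified with real vectors of twice the length. We write $f_\pm=\max(\pm f,0)$, $1_E$ for an indicator, $|E|$ for Lebesgue measure and $\operatorname{conv}$ for the convex hull. All sets are Borel. In the main text, $C$ is a positive absolute constant that may change between occurrences.

## II. Feasible Set Analysis

Consider the problem

$$
\min_{\mathbf w\in\mathcal D}\ h(\mathbf w)\quad\text{s.t.}\quad \Pr\{g_k(\mathbf w,\mathbf x_k)>0\}\le p_k,\quad k=1,\dots,K. \tag{1}
$$

The following assumptions are part of (1).

- The set $\mathcal D\subset\mathbb R^m$ is compact and convex, and $0<p_k<1$.
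- The functions $h$ and $g_k(\cdot,\mathbf x)$ are convex on a neighborhood of $\mathcal D$.
- Each $g_k(\mathbf w,\cdot)$ is a quadratic, and each $\mathbf x_k$ has a log-concave density.

Denote the feasible set by $\mathcal W(\mathbf p)$ and the optimal value by $h^\star(\mathbf p)$. The set $\mathcal W(\mathbf p)$ is closed by Fatou's lemma.

### A. Shell Inequality and Approximate Convexity

Let $\mathbf x\in\mathbb R^n$ have a log-concave density, and let $g$ be a quadratic with $\rho=\Pr\{g>0\}>0$.

*Definition 1:* Fix $\gamma>1$. If $g$ is nonconstant, take any levels $0=q_0<q_1<\dots<q_5<q_6=\infty$ such that

$$
\Pr\{q_j<g<q_{j+1}\}\ge\rho/10,\qquad j=0,\dots,5. \tag{2}
$$

The sextiles of $g$ given $g>0$ are one such choice. Put

$$
q=\begin{cases}q_2,&q_3\le\gamma q_2,\\ q_4,&q_3>\gamma q_2\text{ and }q_5\le\gamma q_4,\\ q_1,&\text{otherwise.}\end{cases} \tag{3}
$$

Then $\mathcal S=\{0<g<q\}$ is a *$\gamma$-shell* of $g$. If $g$ is constant, its $\gamma$-shell is $\mathbb R^n$.

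*Theorem 1:* There are absolute constants $\gamma,\kappa>1$ with the following property. Let $\mathbf x$ have a log-concave density, let $g$ be a quadratic with $\Pr\{g>0\}>0$, and let $\mathcal S$ be a $\gamma$-shell of $g$. Then every quadratic $f$ with $\Pr\{f>0\}\le\Pr\{g>0\}/\kappa$ satisfies

$$
\mathbb E[f1_{\mathcal S}]\le-\tfrac12\,\mathbb E[|f|1_{\mathcal S}]. \tag{4}
$$

*Proof:* See Appendices A–C. ∎

The difficulty is that the violation set may consist of many pieces, on which $g$ has very different sizes. In the first two cases of (3), one size carries a fixed share of the probability, and the problem reduces to a line. In the third case, three widely separated sizes occur, and the proof retains all three by reducing to three dimensions. A point of the shell is then either joined to one of the corresponding regions by chords that cross the shell transversally, or is close to the pole of a plane through all three. The two situations are estimated separately.

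The shell depends on $g$ but not on $f$. This gives the main structural result.

*Theorem 2:* Under the assumptions of (1),

$$
\mathcal W(\mathbf p/\kappa)\subseteq\operatorname{conv}\mathcal W(\mathbf p/\kappa)\subseteq\mathcal W(\mathbf p). \tag{5}
$$

*Proof:* Let $\bar{\mathbf w}=\sum_i\alpha_i\mathbf w_i$ be a convex combination of points of $\mathcal W(\mathbf p/\kappa)$. Suppose that it violates constraint $k$, and let $\mathcal S$ be a $\gamma$-shell of $g_k(\bar{\mathbf w},\cdot)$. Convexity and Theorem 1 give

$$
0<\mathbb E[g_k(\bar{\mathbf w},\mathbf x_k)1_{\mathcal S}]\le\sum_i\alpha_i\,\mathbb E[g_k(\mathbf w_i,\mathbf x_k)1_{\mathcal S}]\le0,
$$

which is impossible. ∎

Let $\mathrm{VaR}_p$ denote the upper $p$-quantile, and let $f_i$ be any finite number of quadratics in $\mathbf x$. The same argument, applied to $f_i-\mathrm{VaR}_{p/\kappa}(f_i)$, shows that

$$
\mathrm{VaR}_p\Big(\sum_if_i\Big)\le\sum_i\mathrm{VaR}_{p/\kappa}(f_i).
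$$

### B. Limits of the Result

The factor in (5) cannot tend to one as $p\to0$. Moreover, neither the degree bound nor the distributional assumption can be dropped.

*Proposition 1:* In each case below, there are polynomials $f_1,\dots,f_N$ with $\Pr\{f_i>0\}=p$ whose average is positive with probability at least $\chi p$.

1) For quadratics, the uniform distribution on a cube and any $p\le1/2$, one can take $\chi=1.15$.
2) For cubics, independent standard exponential coordinates and $p\le e^{-4}$, one can take $\chi=\lfloor\frac14\ln(1/p)\rfloor/(4e)$.
3) For quadratics, independent Pareto coordinates with index $\alpha\ge2$ and $p\le4^{-\alpha}$, one can take $\chi=2^{-\alpha-2}\lfloor p^{-1/\alpha}/4\rfloor$.

*Proof:* For 1), take $f_i=4p^2x_i^2-x_0^2$ on $[-1,1]^{N+1}$. The average is positive with probability $2p\,\mathbb E(N^{-1}\sum_{i\ge1}x_i^2)^{1/2}$, which tends to $2p/\sqrt3$.

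For 2), take $f_i=x_i^2(x_i-t)$ with $p=e^{-t}$. For 3), where $\Pr\{x_i>s\}=s^{-\alpha}$ for $s\ge1$, take $f_i=x_i(x_i-t)$ with $p=t^{-\alpha}$. In both cases $\mathbb E(f_i)_-\le2t$. Also $\Pr\{f_i>t^2\}$ is at least $p/e$ and $2^{-\alpha}p$, respectively.

Put $N=\lfloor t/4\rfloor$ and fix $i$. By Markov's inequality, with probability at least $1/2-Np\ge1/4$ all $f_j$ with $j\ne i$ are nonpositive and their sum is at least $-t^2$. Intersect this event with the independent event $\{f_i>t^2\}$. The resulting $N$ events are disjoint, and the average is positive on each. ∎

## III. Shell Cutting Procedure

Assume access to independent samples of each $\mathbf x_k$, a separation oracle for $\mathcal D$, and values and subgradients of $h$ and $g_k(\cdot,\mathbf x)$. The procedure inserts (4) into the ellipsoid method [16]. It starts from a ball of radius $R$ containing $\mathcal D$ and needs no feasible initial point.

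Let $\bar{\mathbf w}$ be the current center. If $\bar{\mathbf w}\notin\mathcal D$, a separating hyperplane is used as the cut. Otherwise, two steps are performed.

- ***P-step:*** For each $k$, evaluate $g_k(\bar{\mathbf w},\cdot)$ at $N$ new samples. *Accept* $\bar{\mathbf w}$ if, for every $k$, at most $3p_kN/4$ values are positive. Otherwise, choose a failing $k$ and form $\mathcal S$ by (3) from the empirical sextiles of the positive values. If all sampled values coincide, take the whole space as $\mathcal S$.
- ***O-step:*** If $\bar{\mathbf w}$ is accepted, cut with a subgradient of $h$, and stop if this subgradient is zero. Otherwise, draw new samples $\mathbf x^1,\dots,\mathbf x^N$ of $\mathbf x_k$ and cut with a subgradient at $\bar{\mathbf w}$ of the convex function

$$
\Psi(\mathbf w)=\frac1N\sum_{j=1}^Ng_k(\mathbf w,\mathbf x^j)1_{\mathcal S}(\mathbf x^j). \tag{6}
$$

The output $\hat{\mathbf w}$ is the accepted center of least cost.

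*Theorem 3:* Under the assumptions of (1), suppose that $\mathcal W(\mathbf p/(2\kappa))$ contains a ball of radius $r$. Let $\tau,\delta\in(0,1)$ and $p=\min_kp_k$. Run the procedure for $T$ iterations, where

$$
T=1+\Big\lceil2m(m+1)\ln\frac{\sqrt m\,R}{\tau r}\Big\rceil,\qquad N=\Big\lceil\frac{CKmT}{\delta p^6}\Big\rceil.
$$

With probability at least $1-\delta$,

$$
\hat{\mathbf w}\in\mathcal W(\mathbf p),\qquad h(\hat{\mathbf w})\le h^\star\big(\mathbf p/(2\kappa)\big)+\tau\big(\max_{\mathcal D}h-\min_{\mathcal D}h\big). \tag{7}
$$

*Proof:* For a nonzero quadratic $f$ and a log-concave density, the Carbery–Wright inequality [17] states that $\Pr\{|f|\le s(\mathbb Ef^2)^{1/2}\}\le C\sqrt s$. Hence, for every event $E$,

$$
\mathbb E[|f|1_E]\ge\Pr(E)^3(\mathbb Ef^2)^{1/2}/C. \tag{8}
$$

Let $\mathbf w^\star$ attain $h^\star(\mathbf p/(2\kappa))$. Let $\mathcal V$ consist of $\mathbf w^\star$ and the $2m$ vertices of a cross-polytope inscribed in the given ball. Consider one iteration, conditionally on the past.

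By the Dvoretzky–Kiefer–Wolfowitz inequality, all $K$ empirical distribution functions are uniformly accurate to $p/1000$, except with probability $2Ke^{-2Np^2/10^6}$. When they are accurate, an accepted center lies in $\mathcal W(\mathbf p)$. At a rejected center, the chosen constraint has outage probability $\rho\ge p_k/2$, and the empirical sextiles satisfy (2) if $g_k(\bar{\mathbf w},\cdot)$ is nonconstant.

At such a center, Theorem 1 applies to $f=g_k(\mathbf v,\cdot)$ for every $\mathbf v\in\mathcal V$, and $\Pr(\mathcal S)\ge p/20$. By (4), (8) and Chebyshev's inequality,

$$
\Pr\{\Psi(\mathbf v)>0\}\le C/(Np^6).
$$

Also, $\Psi(\bar{\mathbf w})>0$ except with probability $(1-p/20)^N$. For the stated $N$, all these failures have total probability at most $\delta$ over the $T$ iterations.

Suppose that no failure occurs. By convexity, only objective cuts can remove points of $\operatorname{conv}\mathcal V$. If the procedure stops at a zero subgradient, (7) is immediate. Otherwise, consider $(1-\tau)\mathbf w^\star+\tau\operatorname{conv}\mathcal V$, which contains a ball of radius $\tau r/\sqrt m$. Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2m+2)}$, so some point $\mathbf w$ of this set is removed. The accepted center responsible for the cut has cost at most $h(\mathbf w)$, which gives (7). ∎

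The iteration and sample counts do not involve the dimension of the uncertainty, and the density need not be known.

## IV. Probabilistic MSE Constrained Transceiver Design

Consider the downlink problem of [1] with $K$ single-antenna users. Let $\mathbf G$ be the precoder. User $k$ has channel $\mathbf h_k$, noise variance $\sigma_k^2>0$ and equalizer $1/a_k>0$, whose phase has been absorbed into $\mathbf G$. With $\mathbf e_k$ the $k$th unit vector,

$$
\mathrm{MSE}_k=\frac{\|\mathbf G^T\mathbf h_k-a_k\mathbf e_k\|_2^2+\sigma_k^2}{a_k^2}.
$$

The design problem is

$$
\min\ \|\mathbf G\|_F^2\quad\text{s.t.}\quad\Pr\{\mathrm{MSE}_k>\varepsilon_k\}\le p_k,\quad\forall k, \tag{9}
$$

on a domain $\|\mathbf G\|_F\le R_0$, $\sigma_k/\sqrt{\varepsilon_k}\le a_k\le R_0$. The lower bound on $a_k$ is necessary for feasibility.

*Proposition 2:* If each $\mathbf h_k$ has a log-concave density, then (5) holds for (9). If the feasible set for the targets $p_k/(2\kappa)$ contains a ball of radius $r$, then Theorem 3 applies as well.

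*Proof:* The function $g_k=a_k(\mathrm{MSE}_k-\varepsilon_k)$ is a quadratic-over-linear function minus a linear function of $(\mathbf G,a_k)$, and is therefore convex. It is a quadratic in the real and imaginary parts of $\mathbf h_k$. ∎

Under these conditions, the procedure meets all outage targets with high probability. Up to the tolerance, it uses no more power than any design in the domain that meets the targets $p_k/(2\kappa)$. This covers both error models of [1], Gaussian estimation error and uniform quantization error in a ball, as well as their independent sum. Joint optimization over multiantenna receive filters is not covered.

## V. Comparison With Existing Methods

The comparisons in this section are analytical.

### A. Set Squeezing

Let $\mathbf x$ be standard Gaussian in $\mathbb R^2$, and take $g=\mathbf w^T\mathbf x-1$ and $h=-w_1-Mw_2$. Let $p<1/2$, and let $z_p$ be the upper Gaussian $p$-quantile.

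The point $(1/z_p,0)$ has outage probability exactly $p$, and its squeezed uncertainty set is $\{x_1\le z_p\}$. Robust feasibility on this half-plane forces $w_2=0$ and $0\le w_1\le1/z_p$. The procedure of [1] therefore stays at cost $-1/z_p$.

For any fixed $p'<p$, the optimal cost at level $p'$ is $-\sqrt{1+M^2}/z_{p'}$, which is arbitrarily lower as $M$ grows. Meeting the outage target exactly thus gives no guarantee of the form (7).

### B. CVaR Approximation

The CVaR constraint requires $\mathbb E(g+s)_+\le ps$ for some $s\ge0$. Let $x$ be standard exponential, let $p\le0.1$, and take $g=x(x-t)$ with $e^{-t}=4p^2$. For $0\le s\le t$, integration over $x>t$ and $x<1$ gives

$$
\mathbb E(g+s)_+\ge te^{-t}+\frac{s^2}{2et}>ps.
$$

For $s>t$, the interval $x<1$ alone contributes at least $s/(2e)>ps$.

Hence, for the constraint function $wx(x-t)$ with $w\in[0,1]$, CVaR admits only $w=0$. Yet every $w$ has outage probability at most $4p^2$. CVaR, and every approximation that it dominates, can therefore lose a factor of order $1/p$, even for a convex quadratic in one variable.

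## VI. Conclusion

Individual chance constraints that are convex in the decision and quadratic in a log-concave perturbation were shown to be convex up to an absolute factor in outage probability. Under an interior point condition, a sampling procedure attains a corresponding global guarantee with polynomial oracle complexity. The constant order is optimal, and degree two is the largest degree for which it holds. The constants $\gamma$ and $\kappa$ obtained here are effective but too large for numerical use. Their best values remain open.

## Appendix A
## Preliminary Tools

A *log-concave measure* is a finite nonzero measure with a log-concave density on some affine subspace. The dimension of that subspace is the dimension of the measure, and point masses are included. The notation of the appendices is independent of that in Sections III–V.

The first lemma is a form of the localization principle of Lovász and Simonovits [18]. The argument is that of Fradelizi and Guédon [19]; see also [20].

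*Lemma 1:* Let $\mu$ be log-concave and $d\ge1$. Let $a_0,\dots,a_d,b_1,b_2,b_3$ be nonnegative, locally bounded Borel functions with $\int a_i\,d\mu\ge c>0$ and $\int b_j\,d\mu\le1$. Then some compactly supported log-concave $\nu$ of dimension at most $d$ satisfies $\int a_i\,d\nu\ge c/4$ and $\int b_j\,d\nu\le1$ for all $i,j$.

*Proof:* Each $u_i=a_i-\frac c4\sum_jb_j$ has positive integral. This remains true after restricting $\mu$ to a large closed ball and normalizing it. By inner regularity, it also remains true after replacing each $u_i$ by a suitable bounded upper semicontinuous minorant.

The log-concave probability measures on the ball form a weakly compact set [21]. Among those with $\int u_i\,d\nu\ge\int u_i\,d\mu$ for $1\le i\le d$, maximize $\int u_0\,d\nu$. Among the maximizers, maximize the strictly convex functional $\sum_l2^{-l}(\int\phi_l\,d\nu)^2$, where $(\phi_l)$ is dense in the unit ball of the continuous functions.

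Suppose that the resulting $\nu$ has dimension greater than $d$. By the Borsuk–Ulam theorem, some hyperplane through a relative interior point of the support splits $\nu$ into two parts of positive mass, each preserving the means of $u_1,\dots,u_d$. Both normalized parts are admissible, so both maximize the mean of $u_0$. This contradicts strict convexity.

Thus $\nu$ has dimension at most $d$, and all $\int u_i\,d\nu$ are positive. Rescale $\nu$ so that $\min_i\int a_i\,d\nu=c/4$. ∎

*Lemma 2:* Let $\alpha,\beta$ be compactly supported probability measures on $\mathbb R^4$. There are compact sets $U,V$ with $\alpha(U),\beta(V)\ge1/32$ such that $u^Tv$ is either nonnegative throughout $U\times V$ or nonpositive throughout $U\times V$.

*Proof:* Alon, Pach, Pinchasi, Radoičić and Sharir [22] proved this for uniform measures on finite multisets in $\mathbb R^d$, with proportion $2^{-d-1}$. Approximate $\alpha,\beta$ weakly by such measures on their supports. Pass to a subsequence on which the sign is fixed and the two sets converge in the Hausdorff metric. Every closed neighborhood of either limit set has measure at least $1/32$, and hence so does the limit set. ∎

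For a log-concave measure $\nu$ on the line, write $\varphi$ for its density, $F(x)=\nu((-\infty,x])$ and $\bar F(x)=\nu((x,\infty))$. Both $F$ and $\bar F$ are log-concave [3]. Thus, inside the support,

$$
\varphi/F\ \text{is nonincreasing},\qquad\varphi/\bar F\ \text{is nondecreasing}. \tag{10}
$$

For a probability measure, (10) implies

$$
\varphi\ge(\sup\varphi)\min(F,\bar F). \tag{11}
$$

*Lemma 3:* Let $\nu$ have a log-concave density on the line, and let $f$ be a quadratic with $0<\eta=\nu(f>0)\le\nu(\mathbb R)/4$. Let $\omega$ be the square root of the discriminant of $f$. Then $f_+\varphi\le8\omega\eta$ almost everywhere.

*Proof:* Normalize $\nu$ and put $M=\sup\varphi$. Let $(r,r')$ be a component of $\{f>0\}$. After a reflection, $F(r)\ge3/8$. In particular, $r$ is finite and $f'(r)=\omega$.

If $f$ is strictly convex, its roots enclose mass at least $3/4$, so they are at least $3/(4M)$ apart. In every case, therefore,

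$$
f(r+s)\le\omega s(1+4Ms/3),\qquad s\ge0.
$$

For $y\in(r,r')$, the mass $H(y)=\nu((y,r'))$ is at most $\min(F(y),\bar F(y))$. By (11), $H'\le-MH$, so $H(r+s)\le\eta e^{-Ms}$.

Let $x=r+s<r'$. By (10), $\varphi\ge\frac38\varphi(x)$ on $[r,x]$. Hence $\frac3{16}s\varphi(x)\le H(r+s/2)$, and

$$
f(x)\varphi(x)\le\tfrac{16}3\,\omega\eta\,(1+4Ms/3)e^{-Ms/2}\le8\omega\eta.\qquad∎
$$

From now on, $c\in(0,1)$ is a parameter, and $C$ denotes positive constants depending only on $c$.

*Lemma 4:* Let $\nu$ have a log-concave density on the line. Let $I$ be an interval with $\nu(I)\le1$, and let $Y\subseteq I$ have $\nu(Y)\ge c$. Put $M=\sup_I\varphi$ and $J=\{x\in I:\varphi(x)\ge cM/4\}$. Then $J$ is an interval, $|J|\le4/(cM)$ and $\nu(I\setminus J)\le c/2$. Every quadratic $f$ satisfies

$$
|f(x)|\le C(1+M|x-y|)^2\sup_{Y\cap J}|f|,\qquad x\in\mathbb R,\ y\in J. \tag{12}
$$

*Proof:* The set $J$ is an interval by log-concavity, and its length is bounded because $\nu(J)\le1$. The mass bound follows from (11) applied to $\nu$ conditioned on $I$. Hence $|Y\cap J|\ge c/(2M)$, so $Y\cap J$ contains three points at mutual distances at least $c/(10M)$. Lagrange interpolation at these points gives (12). ∎

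## Appendix B
## Estimates on the Violation Set

Let $f,g$ be quadratics, and put

$$
A=\{g>0\},\quad S=\{0<g<1\},\quad P=\{f>0\},\quad Z=\{g\ge1,\ |f|\le g\}.
$$

Throughout this appendix, $\mu$ is a log-concave measure with $\mu(A)\le1$. Its total mass may be large.

The polar form of $g$ is

$$
\tilde g(x,y)=g(x)+\tfrac12\nabla g(x)^T(y-x).
$$

It is symmetric, affine in each argument, and satisfies $\tilde g(x,x)=g(x)$.

Lemmas 5–7 use Lemma 1 with $d=1$. The functions $b_j$ are $1_A$ and, where needed, $1_P/\epsilon$ and $|f|1_S$. In each application $a_0a_1=0$, so the resulting $\nu$ is not a point mass. On its line, $A$ has at most two components. Put $c_1=c/8$.

Suppose that two different components both have mass at least $c_1$. We then use the following *normal form*. Choose the coordinate so that a prescribed component is $(0,\infty)$ and

$$
g(z)=\beta z(z+D),\qquad\beta>0,\quad D\ge0,\quad\varphi(0)=1.
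$$

Log-concavity gives $F(z)\le F(0)e^{z/F(0)}$ and $\bar F(z)\le\bar F(0)e^{-z/\bar F(0)}$. Here $F(0)\ge c_1$ and $c_1\le\bar F(0)\le1$. With $\delta=c_1/16$, these inequalities and (10) give

$$
\bar F(z)\le e^{-z}\ \ (z\ge0),\qquad\varphi(z)\le e^{|z|/c_1}\ \ (z\le0), \tag{13}
$$

$$
\nu([-\delta,\delta])\le c_1/4,\qquad\varphi\ge1/2\ \text{ on }[-\delta,\delta]. \tag{14}
$$

The first estimate shows that the size of $f$ on the shell controls $f/g$ on most of the region above it.

*Lemma 5:* There are $\lambda,\epsilon>0$, depending only on $c$, with the following property. If $\mu(S)\ge c$, $\int_S|f|\,d\mu\le1$ and $\mu(P)\le\epsilon$, then $B=\{g\ge1,\ |f|>\lambda g\}$ has $\mu(B)<c$.

*Proof:* Otherwise, localize with $a_0=1_S$ and $a_1=1_B$. There are components $I',I$ of $A$ with $\nu(S\cap I')\ge c_1$ and $\nu(B\cap I)\ge c_1$. By Markov's inequality, $S'=\{x\in S\cap I':|f(x)|\le2/c_1\}$ has mass at least $c_1/2$.

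If $I=I'$, Lemma 4 applied to $S'$ gives an interval that meets $B$ and on which $|f|\le C$. This is impossible for $\lambda>C$.

If $I\ne I'$, use the normal form with $I=(0,\infty)$, and take $\epsilon<\delta/8$. By (13) and (14), there are points

- $x'\in S'$ with $x'\le-\delta$;
- $x''\in[-\delta/2,-\delta/4]$ with $f(x'')\le0$;
- $y\in B\setminus P$ with $\delta\le y\le\ln(4/c_1)$.

Put $T=g(y)\ge1$, so that $f(y)<-\lambda T$. Convexity of $g$ gives $(0,\delta/T)\subseteq S$. By (14) and the equivalence of norms on quadratics,

$$
1\ge\frac12\int_0^{\delta/T}|f(z)|\,dz\ge\frac{|f(0)|}{CT}.
$$

Now interpolate $f(y)$ from the nodes $x'<x''<0$. The coefficient of $f(x'')$ is negative, so that term is nonnegative. The other two coefficients are

$$
\frac{y(y-x'')}{|x'|(x''-x')}\quad\text{and}\quad\frac{(y-x')(y-x'')}{|x'||x''|},
$$

and both lie in $[0,C]$. Thus $f(y)\ge-CT$, a contradiction for $\lambda>C$. ∎

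Next, regions of comparable mass and very different heights must be joined by chords on which $g$ becomes strongly negative.

*Lemma 6:* There is $\gamma>1$, depending only on $c$, with the following property. Let $Y_1,Y_2\subseteq A$ have masses at least $c$, with $\inf_{Y_2}g\ge\gamma\sup_{Y_1}g$. Then $\tilde g(y_1,y_2)<-10g(y_2)$ for some $y_1\in Y_1$ and $y_2\in Y_2$.

*Proof:* Suppose not, and localize with the indicators of $Y_1,Y_2$. Restrict each $Y_i$ to a component of $A$ in which it has mass at least $c_1$.

If the components coincide, Lemma 4 gives an interval that meets $Y_2$ and on which $g\le C\sup_{Y_1}g$. This is impossible for $\gamma>C$.

Otherwise, use the normal form with $Y_2\subset(0,\infty)$. By (13), some $y_2\in Y_2$ satisfies $y_2\le C$. For every $y_1=-D-r\in Y_1$,

$$
\tilde g(y_1,y_2)=-\tfrac\beta2\big[(D+r)(D+y_2)+ry_2\big].
$$

Our assumption therefore gives $D+r\le20y_2$. The inequality $g(y_2)\ge\gamma g(y_1)$ gives $r\le y_2/\sqrt\gamma$. Hence $Y_1$ lies in a subinterval of $[-C,0]$ of length at most $C/\sqrt\gamma$. By (13), $\nu(Y_1)\le C/\sqrt\gamma$, a contradiction for large $\gamma$. ∎

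The third estimate treats transversal chords.

*Lemma 7:* For $\theta\in(0,1)$ there is $\epsilon>0$, depending only on $c$ and $\theta$, with the following property. Let $X\subseteq S$ and $Y\subseteq Z$, with $\mu(Y)\ge c$ and $\mu(P)\le\epsilon$. If

$$
|\tilde g(x,y)|+1\ge\theta g(y)\quad\text{on }X\times Y, \tag{15}
$$

then $\int_Xf_+\,d\mu<c$.

*Proof:* Otherwise, localize with $a_0=f_+1_X$ and $a_1=1_Y$. Apply Lemma 4 in a component $I$ of $A$ with $\nu(Y\cap I)\ge c_1$, and choose the unit of length so that $M=1$. Put $T=\sup_{Y\cap J}g$. Place the origin at a point of $Y\cap J$ with $g(0)\ge T/2$.

By (12), $|f(x)|\le CT(1+|x|)^2$. All coefficients of $f$ are therefore bounded by $CT$. For small $\epsilon$, Lemma 3 gives $f_+\varphi\le CT\epsilon$.

For $x\in X$, let $x^*$ be a solution of $g(x^*)=g(x)$ nearest to the origin, and put $\ell(x)=|x^*|\le|x|$. Since $g(0)>g(x)>0$, the interval $(-\ell(x),\ell(x))$ lies in $I$.

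Suppose that $\ell(x)\ge L:=8/c_1$. Since $\varphi(0)\ge c_1/4$ and $\nu(I)\le1$, we have $\varphi(\pm L)\le\varphi(0)/2$. Log-concavity then gives $\varphi(x)\le2^{-|x|/L}$. Combining the bounds, for almost every $x\in X$,

$$
f_+(x)\varphi(x)\le CT\min\{\epsilon,\ell(x)^{-2}\}. \tag{16}
$$

We claim that $X_R=\{x\in X:\ell(x)\le R\}$ satisfies

$$
|X_R|\le32R/(\theta T). \tag{17}
$$

The set $X_R$ is contained in the union of $[-R,R]$ and its reflection about the critical point of $g$, if there is one. So $|X_R|\le4R$, which proves (17) when $g(0)\le4/\theta$.

If $g(0)>4/\theta$, then (15) gives $|g'(x)||x|\ge\theta g(0)$. When $|x|\le2\ell(x)$, it follows that $|g'(x)|\ge\theta g(0)/(2\ell(x))$. When $|x|>2\ell(x)$, write $g(z)-g(x)=\beta(z-x)(z-x^*)$ to obtain

$$
|g'(x)|=|\beta||x-x^*|\ge\frac{|\beta||x|}2=\frac{g(0)-g(x)}{2\ell(x)}\ge\frac{g(0)}{4\ell(x)}.
$$

Thus $|g'|\ge\theta T/(8R)$ on $X_R$. Since $g$ maps $X_R$ into $(0,1)$ and is at most two-to-one, (17) follows.

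Summing (16) and (17) over $R=2^j\epsilon^{-1/2}$, $j\ge0$, gives $\int_Xf_+\,d\nu\le C\sqrt\epsilon/\theta$. For small $\epsilon$ this is less than $c/4$, a contradiction. ∎

The last estimate treats points whose chords to three regions are all nearly tangent.

*Lemma 8:* Let $\mu$ have dimension at most three, and let $0<\theta\le1/100$. Let $X\subseteq S$, and let $Y_1,Y_2,Y_3\subseteq Z$ have masses at least $c$. Suppose that, for all $x\in X$, $y_i\in Y_i$ and $i\ne j$,

$$
|\tilde g(x,y_i)|\le\theta g(y_i),\qquad\tilde g(y_i,y_j)\le-10\max\{g(y_i),g(y_j)\}. \tag{18}
$$

Then $\int_Xf_+\,d\mu\le C\theta$, where $C$ does not depend on $\theta$.

*Proof:* Let $\psi$ be the density of $\mu$ on its affine hull $E$, and let $d=\dim E$. We may assume that $\mu(X)>0$ and that all four sets lie in the relative interior of the support. In particular, $d\ge1$.

*Step 1: Choice of three points.* Fix $x\in X$ and a set $Y'\subseteq Y_i$ of mass at least $c/3$. We show that some $y\in Y'$ satisfies

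$$
\psi(x)\le C\psi(y),\qquad|f(x)|\sqrt{\psi(x)}\le Cg(y)\sqrt{\psi(y)}. \tag{19}
$$

In polar coordinates about $x$, some ray carries a measure $\nu$, with log-concave density proportional to $r^{d-1}\psi$, such that $\nu(Y')>\frac c4\nu(A)$. Normalize $\nu(A)=1$. Apply Lemma 4 in a component $I$ of $A$ with $\nu(Y'\cap I)\ge c/8$. Choose $y\in Y'\cap J$ with $g(y)\ge\frac12\sup_{Y'\cap J}g$, and parametrize the ray so that $x$ and $y$ correspond to $r=0$ and $r=1$.

The first inequality in (18) gives $[1/2,1]\subseteq I$. With $\Lambda=\psi(y)/\psi(x)$, log-concavity gives

$$
M\ge\varphi(r)\ge\tfrac14\varphi(1)\Lambda^{r-1}\ge M\Lambda^{r-1}/C,\qquad1/2\le r\le1.
$$

Taking $r=1/2$ shows that $\Lambda\ge1/C$. Integrating over $[1/2,1]$ shows that $M\le C\ln(2+\Lambda)$. By (12),

$$
|f(x)|\le C(1+M)^2g(y)\le C\sqrt\Lambda\,g(y).
$$

This proves (19).

Consequently, each inequality in (19) fails on a subset of $Y_i$ of mass less than $c/3$. For either inequality, these subsets are sublevel sets of one fixed function, so they are nested as $x$ varies. Their union has mass at most $c/3$. We can therefore fix $y_i\in Y_i$, $i=1,2,3$, satisfying (19) for *all* $x\in X$.

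*Step 2: Coordinates.* Put $T_i=g(y_i)$, $G_{ij}=-\tilde g(y_i,y_j)$ for $i\ne j$, and $\Gamma=[\tilde g(y_i,y_j)]_{i,j}$. Below, $\{i,j,k\}=\{1,2,3\}$. Define

$$
B_i=\frac{T_i}{G_{ij}G_{ik}},\qquad\tau_i=B_iG_{jk}.
$$

Since $\tau_i\tau_j=T_iT_j/G_{ij}^2<1$, we may relabel so that $\tau_1,\tau_2\le1$. For each $i$,

$$
\Delta:=-\det\Gamma\ge2G_{12}G_{13}G_{23}+T_iG_{jk}^2. \tag{20}
$$

Indeed, $\Delta=2G_{12}G_{13}G_{23}+\sum_iT_iG_{jk}^2-T_1T_2T_3$, and each term of the sum exceeds $T_1T_2T_3$. Since its determinant is negative and its diagonal is positive, $\Gamma$ has signature $(+,+,-)$.

The cofactors of $\Gamma$ are $T_jT_k-G_{jk}^2$ on the diagonal and $T_kG_{ij}+G_{ik}G_{jk}$ off the diagonal. By (20),

$$
|(\Gamma^{-1})_{ii}|\le1/T_i,\qquad|(\Gamma^{-1})_{ij}|\le1/G_{ij}\le1/T_j.
$$

Define the affine map $s(z)=\Gamma^{-1}[\tilde g(z,y_i)]_i$ and put $\sigma=s_1+s_2+s_3$. Then $s(y_i)$ is the $i$th unit vector. On $X$ we have $|s_i|\le3\theta$ and $|\sigma|\le0.09$.

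For any one $x\in X$, the point $x_*=(x-\sum_is_i(x)y_i)/(1-\sigma(x))$ lies in $E$ and has $s(x_*)=0$. So $s$ maps $E$ onto $\mathbb R^3$. Hence $d=3$, and $s$ is a coordinate system on $E$. We take $ds$ as Lebesgue measure, which does not affect (19). Since $\tilde g(x_*,y_i)=0$,

$$
g=(1-\sigma)^2g(x_*)+s^T\Gamma s. \tag{21}
$$

*Step 3: Volume of $X$.* On $X$, the map $u=s/(1-\sigma)$ is injective and has Jacobian $(1-\sigma)^{-4}\ge1/2$. By (18) and (21), its image satisfies $|(\Gamma u)_i|\le2\theta T_i$, and $u^T\Gamma u$ lies in a fixed interval of length two.

Let $v=(1/T_1,1/T_2,0)^T$. Then $v^T\Gamma v\le-G_{12}/(T_1T_2)$, and $|v^T\Gamma u|\le4\theta$ on the image. Choose linear coordinates $\zeta$ with

$$
u^T\Gamma u=\zeta_1^2+\zeta_2^2-\zeta_3^2,\qquad\zeta_3=\frac{v^T\Gamma u}{|v^T\Gamma v|^{1/2}}.
$$

Then $d\zeta=\sqrt\Delta\,du$. For fixed $\zeta_3$, the pair $(\zeta_1,\zeta_2)$ lies in an annulus or disc of area at most $2\pi$. With (20), this gives

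$$
|X|\le C\theta\sqrt{\frac{T_1T_2}{G_{12}\Delta}}\le C\theta\sqrt{B_1B_2}. \tag{22}
$$

*Step 4: Density on $X$.* Fix $x\in X$ and $i\in\{1,2\}$. Consider the convex combinations $z=(1-\sum_lt_l)x+\sum_lt_ly_l$ with

$$
\tfrac12\le t_i\le\tfrac23,\qquad0\le t_l\le\frac{T_i}{20G_{il}}\quad(l\ne i).
$$

Expand $g(z)$ by the polar form and discard nonnegative terms. Since $\sum_lt_lT_l\le T_i$,

$$
g(z)\ge T_i\Big[t_i\big(t_i-\tfrac15\big)-\frac{\tau_i}{200}-2\theta\Big]>0.
$$

The map $t\mapsto s(z)$ has Jacobian $1-\sigma(x)\ge0.91$. These points therefore fill a subset of $A$ of volume at least $T_iB_i/C$.

By (19), $\psi(y_l)\ge\psi(x)/C$ for every $l$. Log-concavity and $t_i\ge1/2$ then give $\psi(z)\ge\sqrt{\psi(x)\psi(y_i)}/C$. Using (19) again, and then $\mu(A)\le1$,

$$
|f(x)|\psi(x)\le CT_i\sqrt{\psi(x)\psi(y_i)}\le C/B_i,\qquad i=1,2.
$$

Thus $f_+\psi\le C/\sqrt{B_1B_2}$ on $X$. Multiplying by (22) proves the lemma. ∎

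## Appendix C
## Proof of Theorem 1

Inequality (4) is equivalent to $\mathbb E[f_+1_{\mathcal S}]\le\frac14\mathbb E[|f|1_{\mathcal S}]$. If $g$ is constant, the Cauchy–Schwarz inequality and (8) give $\mathbb Ef_+\le C\kappa^{-1/2}\mathbb E|f|$, which suffices for large $\kappa$. Assume from now on that $g$ is nonconstant.

Fix the constants in the following order.

1) Take $\lambda$ from Lemma 5 with $c=1/20$.
2) Put $c_0=\min\{1/20,1/(4\lambda)\}$ and $c_*=c_0/(4\cdot32^6)$.
3) Take $\gamma$ from Lemma 6 with $c=c_*$.
4) Take $\theta\le1/100$ so small that the bound in Lemma 8, with $c=c_*$, is less than $c_*$.
5) Take $\epsilon=1/\kappa$ small enough for the constant case, for Lemma 5 with $c=1/20$, and for Lemma 7 with the parameter pairs $(c_0,1/\gamma)$ and $(c_*,\theta)$.

All of these constants are absolute.

Suppose that (4) fails. Let $\mu$ be the law of $\mathbf x$ divided by $\rho$, and divide $g$ and the levels by $q$. Then $\mu(A)=1$, $\mu(P)\le\epsilon$, $\mathcal S=S$ and $\mu(S)\ge1/10$.

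Scale $f$ so that $\int_S|f|\,d\mu=1$, apply Lemma 5, and then replace $f$ by $f/\lambda$. This gives

$$
\int_Sf_+\,d\mu\ge c_0,\qquad\mu(\{g\ge1\}\setminus Z)<1/20. \tag{23}
$$

By (2), every layer $\{q_j<g<q_{j+1}\}$ above the shell meets $Z$ in a set of mass at least $c_0$.

In the first two cases of (3), let $Y$ be the part of $Z$ in the layer immediately above the shell. Then $g\le\gamma$ on $Y$, so (15) holds on $S\times Y$ with $1/\gamma$ in place of $\theta$. Lemma 7 contradicts (23).

In the third case, let $Y_1,Y_2,Y_3$ be the parts of $Z$ in the layers $j=1,3,5$. They satisfy $\inf_{Y_{i+1}}g\ge\gamma\sup_{Y_i}g$. Put $X=S$. Apply Lemma 1 with $d=3$ to $f_+1_X,1_{Y_1},1_{Y_2},1_{Y_3}$, keeping the upper bounds on $A$ and $P$. The resulting measure $\nu$ has dimension at most three, and all four integrals are at least $c_0/4$.

Consider the nine functions

$$
\pm\tilde g(x,y)+1-\theta g(y)\quad\text{on }X\times Y_i,\quad i=1,2,3, \tag{24}
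$$

$$
\tilde g(y,y')+10g(y')\quad\text{on }Y_i\times Y_j,\quad i<j. \tag{25}
$$

Each is affine in its first argument, which ranges over a space of dimension at most three. Each is therefore an inner product of two continuous maps into $\mathbb R^4$.

Apply Lemma 2 successively to the images of the normalized measures $f_+1_X\nu$ and $1_{Y_i}\nu$, shrinking the sets each time. No set is shrunk more than six times. Afterwards, each function in (24) and (25) has one sign on its domain, and

$$
\int_Xf_+\,d\nu\ge c_*,\qquad\nu(Y_i)\ge c_*. \tag{26}
$$

If a function in (24) were nonnegative throughout its domain, then (15) would hold, and Lemma 7 would contradict (26). If a function in (25) were nonnegative throughout its domain, Lemma 6 would be contradicted.

All nine functions are therefore nonpositive, which gives (18). Lemma 8 now yields $\int_Xf_+\,d\nu<c_*$, contradicting (26). ∎
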